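\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][]{\begin{trivlist}
\item[\hspace{\labelsep}{\sc\noindent Proof#1:\/}]}{{\hfill$\Box$}\end{trivlist}}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bset}[1]{\{0,1\}^{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{\bf Separating the Shannon and entangled capacities\\ of orthogonality graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orthogonality graph $\Omega_n$ joins two $n$-bit strings if they differ in exactly $n/2$ places.
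Bri\"et, Buhrman and Gijswijt singled it out as a natural candidate for a graph whose Shannon capacity can be exceeded with entanglement, and left open whether it is one.
Existing arguments apply when $n/4$ is a large prime power.
We settle the question for every $n$ except $n=60$: apart from that undecided value, entanglement increases the capacity of $\Omega_n$ exactly when $n\geq 12$ is a multiple of four.
For multiples of four the entangled capacity is $2^n/n$, and it exceeds the Shannon capacity by a factor of at least $n^{(1-o(1))\ln n}$.
We also extend the Frankl--R\"odl theorem for $\Omega_n$ to strong powers.
For every large multiple $n$ of four, unassisted codes of block length at most $2^{n/100}$ fall short of the entangled capacity by $\Omega(n)$ bits per channel use.
Whether a gap of this size persists at all block lengths remains open.
\end{abstract}

\section{Introduction}

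A noisy channel may turn two different inputs into the same output.
If no decoding error is tolerated, all that matters is which pairs of inputs can be confused in this way.
These pairs are the edges of the {\em confusability graph} $G$ of the channel.
An error-free code of block length $k$ is an independent set in the strong power $G^{\boxtimes k}$, and the best asymptotic performance of such codes is measured by the {\em Shannon capacity}~\cite{Shannon},
\[
\Theta(G)=\lim_{k\to\infty}\alpha(G^{\boxtimes k})^{1/k}.
\]

If the sender and receiver share an entangled state, the independence number $\alpha$ is replaced by a parameter $\alpha_q\geq\alpha$ introduced by Cubitt, Leung, Matthews and Winter~\cite{CLMW}.
The corresponding limit is the {\em entangled capacity} $\Theta_q(G)$.
Leung, Man\v{c}inska, Matthews, Ozols and Roy~\cite{LMMOR} found the first graphs with $\Theta_q(G)>\Theta(G)$.
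The Lov\'asz number $\vartheta(G)$~\cite{Lovasz} cannot certify such a separation, because it bounds both capacities from above~\cite{Beigi,DSW}.
Li~\cite{Li} recently showed that it need not be tight for the entangled capacity either.

The {\em orthogonality graph} $\Omega_n$ has vertex set $\bset{n}$, two strings being adjacent if their Hamming distance is $n/2$.
For $n$ a multiple of four, it is a standard source of quantum advantage~\cite{BCW,AHKS}.
It has an orthonormal representation in dimension $n$, while Frankl and R\"odl~\cite{FR} proved that $\alpha(\Omega_n)\leq(2-\eps)^n$ for a constant $\eps>0$.
Bri\"et, Buhrman and Gijswijt~\cite{BBG} raised the question whether $\Omega_n$ separates the two capacities.
They proved a separation for an induced subgraph, when $n/4$ is a large prime and there is a Hadamard matrix of size~$n$.
Bri\"et, Buhrman, Laurent, Piovesan and Scarpa~\cite{BBLPS} removed the need for a Hadamard matrix and allowed odd prime powers.
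Together with the rank arguments of Frankl~\cite{Frankl} and of Ihringer and Tanaka~\cite{IT}, their protocol gives a separation for $\Omega_n$ itself whenever $n/4$ is a large prime power.

The restriction to prime powers comes from the classical side of the problem.
All of these upper bounds use the modular method of Frankl and Wilson~\cite{FW}, which passes to strong powers because rank is multiplicative.
The proofs of the Frankl--R\"odl theorem for general $n$~\cite{FR,KL} are combinatorial, and they concern a single use of the channel.
In this paper we bound the size of codes for $\Omega_n$ with no assumption on the factorization of $n/4$.

\section{Our results}

Our first theorem answers the question of~\cite{BBG} for all values of $n$ but one.

\begin{theorem}\label{thm:main}
Let $n\geq 12$ be a multiple of four with $n\neq 60$. Then
\[
\Theta(\Omega_n)<\Theta_q(\Omega_n)=\frac{2^n}{n}.
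\]
Moreover, as $n$ tends to infinity through the multiples of four,
\[
\frac{\Theta_q(\Omega_n)}{\Theta(\Omega_n)}\geq n^{(1-o(1))\ln n}.
\]
\end{theorem}

If $n$ is odd then $\Omega_n$ has no edges, and if $n\equiv 2\pmod 4$ then it is bipartite. In both cases $\alpha=\vartheta$.
If $n$ is a multiple of four then $\alpha(\Omega_n)\geq 4\sum_{i<n/4}\binom{n-1}{i}$~\cite{Frankl}, which equals $2^n/n$ for $n=4$ and $n=8$.
So the two capacities agree in all these cases, and only $n=60$ is left undecided.

Our second theorem is a Frankl--R\"odl theorem for strong powers.

\begin{theorem}\label{thm:powers}
For every sufficiently large multiple $n$ of four and every $k\geq 1$,
\[
\alpha(\Omega_n^{\boxtimes k})\leq (k!)^{1/3}\,2^{(1-1/150)nk}.
\]
In particular, for such $n$, a code of block length $k\leq 2^{n/100}$ carries at most $(1-1/300)n$ bits per channel use.
\end{theorem}

With entanglement, block length $k$ suffices for $(1-1/k)(n-\log_2(2n))$ bits per channel use (see Section~\ref{sec:quantum}).
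Hence, for every large multiple $n$ of four, entanglement gains at least $n/500$ bits per use at each block length between $1000$ and $2^{n/100}$.

Theorem~\ref{thm:main} is a consequence of the next three lemmas.
The first determines the entangled capacity and the other two bound the Shannon capacity.

\begin{lemma}\label{lem:quantum}
For every positive multiple $n$ of four, $\Theta_q(\Omega_n)=2^n/n$.
\end{lemma}

\begin{lemma}\label{lem:large}
Let $n\geq 8$ be a multiple of four and let $Q$ be the largest prime power dividing $n/4$.
Then $\Theta(\Omega_n)\leq 2^{n-1}(16/27)^Q$. If $Q\geq 11$, then also
\[
\Theta(\Omega_n)\leq 2^{n+1}\Big(\frac{12Q^3}{n}\Big)^{Q}.
\]
\end{lemma}

\begin{lemma}\label{lem:all}
Let $n\geq 12$ be a multiple of four with $n\neq 60$. Then $\Theta(\Omega_n)<2^n/n$.
\end{lemma}

Lemmas~\ref{lem:quantum} and~\ref{lem:all} give the first part of Theorem~\ref{thm:main}.
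For the second part, note that $n/4$ divides $\lcm(1,\dots,Q)$, so the prime number theorem gives $Q\geq(1-o(1))\ln n$.
If $Q\geq 3(\ln n)^2$, the first bound of Lemma~\ref{lem:large} makes the ratio of the capacities at least $n^{1.5\ln n-1}$.
Otherwise, the second bound makes it at least $n^{(1-o(1))Q}$.

The first bound of Lemma~\ref{lem:large} is just the Frankl--Wilson argument with repeated coordinates.
It does not reach $2^n/n$ when $Q$ is close to $\ln n$.
For the second bound we split the distance $n/2$ into multiples of two different powers of one prime.
The multiple of the larger power is realized on few coordinates.
This frees enough coordinates to realize the remainder with very sparse strings, for which the rank bound is much stronger.

When $Q=n^{o(1)}$, the resulting saving of $n^{(1-o(1))Q}$ is the most that the rank method can give.
The terms used in the following statement are recalled in Section~\ref{sec:prelims}.

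\begin{proposition}\label{prop:barrier}
Let $n$ and $Q$ be as in Lemma~\ref{lem:large}, and let $F$ be a graph with a homomorphism to~$\Omega_n$.
Over any field, every matrix that fits $F$ has rank at least $\frac12|V(F)|\,(n+1)^{-Q}$.
\end{proposition}

We have not been able to prove that $\Theta(\Omega_n)\leq(2-\eps)^n$ for all multiples $n$ of four.
By Proposition~\ref{prop:barrier}, for $n=4\lcm(1,\dots,Q)$ the Haemers bound of $\Omega_n$ over every field is $2^{n-O(\log^2 n)}$, and by Lemma~\ref{lem:quantum} the Lov\'asz number is at least $2^n/n$.
So neither bound can give this inequality, or even Theorem~\ref{thm:powers}.
We prove that theorem by counting parallelograms in a code.

\section{The entangled capacity of a graph}

Write $u\simeq v$ if the vertices $u$ and $v$ are equal or adjacent.
The {\em strong product} $G\boxtimes H$ is the graph on $V(G)\times V(H)$ in which $(u,w)\simeq(u',w')$ exactly when $u\simeq u'$ and $w\simeq w'$.

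\begin{definition}\label{def:qcap}
An {\em entangled code} with $M$ messages for a graph $G$ consists of positive semidefinite operators $\rho$ and $\rho(u)_i$ on a finite-dimensional Hilbert space, for $u\in V(G)$ and $i\in\{1,\dots,M\}$, such that $\rho$ has trace one and
\begin{enumerate}
\item $\sum_{u\in V(G)}\rho(u)_i=\rho$ for every $i$,
\item $\rho(u)_i\rho(v)_j=0$ whenever $i\neq j$ and $u\simeq v$.
\end{enumerate}
The largest possible $M$ is denoted $\alpha_q(G)$, and $\Theta_q(G)=\lim_{k\to\infty}\alpha_q(G^{\boxtimes k})^{1/k}$.
\end{definition}

Here $\rho(u)_i$ is the unnormalized state of the receiver's system when the sender, holding message~$i$, has measured her system and fed the outcome $u$ into the channel.
It is shown in~\cite{CLMW} that $\alpha_q(G)$ is the number of messages that one use of the channel can carry without error with the help of entanglement.

\section{Preliminaries}\label{sec:prelims}

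\paragraph{Notation.}
\begin{itemize}
\item $[k]=\{1,\dots,k\}$, and $\F_p$ is the field with $p$ elements.
\item Binary strings are added modulo~2, and $d(x,y)$ is their Hamming distance.
\item $H(n,d)$ is the graph on $\bset{n}$ whose edges are the pairs at distance $d$. Thus $\Omega_n=H(n,n/2)$.
\item A {\em homomorphism} from $F$ to $G$ is a map $V(F)\to V(G)$ that takes edges to edges.
\end{itemize}

\paragraph{Two standard bounds.}
A matrix $A$ indexed by $V(G)$ {\em fits} $G$ if its diagonal entries are nonzero and $A(u,v)=0$ whenever $u\not\simeq v$.

\begin{lemma}[Haemers~\cite{Haemers}]\label{lem:haemers}
If a matrix $A$ over any field fits $G$, then $\alpha(G^{\boxtimes k})\leq\rank(A)^k$ for every~$k$.
\end{lemma}

\begin{lemma}[\cite{Lovasz,Beigi,DSW}]\label{lem:theta}
If $G$ is regular of degree $D>0$ and has least eigenvalue $-\tau D$, then
$\Theta_q(G)\leq\vartheta(G)\leq|V(G)|\,\tau/(1+\tau)$.
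\end{lemma}

\paragraph{Eigenvalues of distance graphs.}
Let $u$ be a uniformly random string of length $m$ and weight $a$, and put
\[
\lambda_j=\lambda_j(m,a)=\E\,(-1)^{u_1+\dots+u_j}\qquad(0\leq j\leq m).
\]
These are the eigenvalues of $H(m,a)$ divided by its degree, and $\lambda_j$ belongs to the $\binom mj$ characters of weight~$j$.
We have $\lambda_0=1$ and $\lambda_1=1-2a/m$. If $a$ is even, then $\lambda_{m-j}=\lambda_j$.
Multiplying by $\sum_i(-1)^{u_i}=m-2a$ inside the expectation gives
\begin{equation}\label{eq:rec}
(m-2a)\lambda_j=(m-j)\lambda_{j+1}+j\lambda_{j-1}\qquad(0<j<m),
\end{equation}
and Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{j=0}^m\binom mj\lambda_j^2=2^m\Big/\binom ma .
\end{equation}

\section{Bounds on the entangled capacity}\label{sec:quantum}

In this section we prove Lemma~\ref{lem:quantum}.
The lower bound is a recursive form of the remote state preparation protocol of~\cite{BBLPS}, and it uses the measurements of~\cite{AHKS}.
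The sender transmits an arbitrary string $x$, and spends part of an existing code on a measurement outcome that allows the receiver to identify~$x$.

\begin{proposition}\label{prop:step}
For every even $n$ and every graph $G$, we have
$\alpha_q(\Omega_n\boxtimes G)\geq 2^n\lfloor\alpha_q(G)/n\rfloor$.
\end{proposition}

\begin{proof}
Let $M=\lfloor\alpha_q(G)/n\rfloor$, and take an entangled code $\rho$, $\rho(w)_{i,t}$ for $G$ whose messages are the pairs $(i,t)\in[M]\times[n]$.
Let $\omega$ be a primitive $n$th root of unity.
For $x\in\bset{n}$ and $t\in[n]$, let $P_{x,t}$ be the orthogonal projection onto the vector $\big((-1)^{x_\ell}\omega^{t\ell}\big)_{\ell\in[n]}\in\C^n$.
Then $\sum_tP_{x,t}=I$, and $P_{x,t}P_{x',t}=0$ if $d(x,x')=n/2$.

We define a code for $\Omega_n\boxtimes G$ with messages $(x,i)\in\bset{n}\times[M]$. Put
\[
\sigma(x,w)_{x,i}=\frac1n\sum_{t=1}^nP_{x,t}\otimes\rho(w)_{i,t},
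\]
and put $\sigma(y,w)_{x,i}=0$ for $y\neq x$.
For each message these operators sum to $(I/n)\otimes\rho$.
Suppose that $(x,i)\neq(x',i')$ and $(x,w)\simeq(x',w')$.
The product $\sigma(x,w)_{x,i}\,\sigma(x',w')_{x',i'}$ is a combination of the terms
\[
P_{x,t}P_{x',t'}\otimes\rho(w)_{i,t}\,\rho(w')_{i',t'}.
\]
The second factor vanishes unless $(i,t)=(i',t')$.
In that case $x\neq x'$, so $x$ and $x'$ are adjacent and the first factor vanishes.
\end{proof}

\begin{proof}[ of Lemma~\ref{lem:quantum}]
Let $a_k=\alpha_q(\Omega_n^{\boxtimes k})$.
We have $a_k\geq\alpha(\Omega_n)^k\geq n^k$, and Proposition~\ref{prop:step} gives $a_{k+1}\geq2^n\lfloor a_k/n\rfloor$.
Hence $\liminf_k a_{k+1}/a_k\geq 2^n/n$, and so $\Theta_q(\Omega_n)\geq2^n/n$.

The upper bound is the well-known ratio bound for $\Omega_n$ (see~\cite{GN}).
For $m=n$ and $a=n/2$ we have $\lambda_1=0$, and~\eqref{eq:rec} reads $(n-j)\lambda_{j+1}=-j\lambda_{j-1}$.
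Thus $\lambda_2=-1/(n-1)$, and $|\lambda_{j+1}|\leq|\lambda_{j-1}|$ for $j\leq n/2$.
Since $\lambda_{n-j}=\lambda_j$, the least of the $\lambda_j$ is $-1/(n-1)$.
Now apply Lemma~\ref{lem:theta}.
\end{proof}

Since $\lfloor a_k/n\rfloor\geq a_k/(2n)$, the same recursion gives $a_k\geq(2^n/(2n))^{k-1}$.
This is the rate quoted after Theorem~\ref{thm:powers}.

\section{Upper bounds on the Shannon capacity}

In this section we prove Lemmas~\ref{lem:large} and~\ref{lem:all} and Proposition~\ref{prop:barrier}.
We apply Haemers's bound to auxiliary graphs that map to $\Omega_n$, and we keep track of them with the following parameter.

\begin{definition}
For a prime $p$ and positive integers $n$ and $d$, let $\delta_p(n,d)$ be the infimum of $\rank(A)/|V(F)|$, taken over all graphs $F$ with a homomorphism to $H(n,d)$ and all matrices $A$ over $\F_p$ that fit~$F$.
\end{definition}

\begin{proposition}\label{prop:rules}
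For every prime $p$ the following hold.
\begin{enumerate}
\item[(i)] $\Theta(H(n,d))\leq2^n\,\delta_p(n,d)$.
\item[(ii)] $\delta_p(n',cd)\leq\delta_p(n,d)$ for all positive integers $c$ and $n'\geq cn$.
\item[(iii)] $\delta_p(n_1+n_2,d_1+d_2)\leq\delta_p(n_1,d_1)+\delta_p(n_2,d_2)$.
\item[(iv)] $\delta_p(4d,2d)\leq\frac12\,\delta_p(2d,d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) This is the averaging argument of Albertson and Collins~\cite{AC}.
Let $\phi$ be a homomorphism from $F$ to $H(n,d)$, let $A$ fit $F$, and let $C$ be an independent set in $H(n,d)^{\boxtimes k}$.
For every $z\in(\bset{n})^k$, the map $(w_j)_j\mapsto(\phi(w_j)+z_j)_j$ is a homomorphism between the $k$th strong powers.
The preimage of $C$ is therefore independent, and it has size at most $\rank(A)^k$ by Lemma~\ref{lem:haemers}.
Its average size over $z$ is $|V(F)|^k|C|/2^{nk}$.

(ii) Repeating each coordinate $c$ times and appending zeroes is a homomorphism from $H(n,d)$ to $H(n',cd)$.

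(iii) For $i=1,2$, let $F_i$ map to $H(n_i,d_i)$ and let $A_i$ fit $F_i$.
After scaling rows we may assume that the diagonal entries of $A_i$ are~$1$.
Let $F$ be the graph on $V(F_1)\times V(F_2)$ in which two pairs are adjacent if they are adjacent in both coordinates.
Concatenation maps $F$ to $H(n_1+n_2,d_1+d_2)$.
As $I-A_i$ is supported on the edges of $F_i$, the matrix
\[
I\otimes I-(I-A_1)\otimes(I-A_2)=A_1\otimes I+(I-A_1)\otimes A_2
\]
fits $F$. Its rank is at most $\rank(A_1)|V(F_2)|+|V(F_1)|\rank(A_2)$.

(iv) Let $\phi$ map $F$ to $H(2d,d)$ and let $A$ fit $F$.
Take two copies of $F$ and add all edges between them.
Send a vertex $w$ of the first copy to $(\phi(w),\phi(w))$, and a vertex $w$ of the second copy to $(\phi(w),\phi(w)+\mathbf 1)$, where $\mathbf 1$ is the all-ones string.
This is a homomorphism to $H(4d,2d)$.
The block matrix $\left(\begin{smallmatrix}A&A\\A&A\end{smallmatrix}\right)$ fits the new graph and has the same rank as~$A$.
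\end{proof}

Our building blocks are the graphs of Frankl and Wilson.

\begin{lemma}[Frankl--Wilson~\cite{FW}]\label{lem:fw}
Let $Q>1$ be a power of a prime $p$ and let $N\geq3Q$. Then
\[
\delta_p(N,2Q)\leq\binom N{Q-1}\Big/\binom N{2Q-1}\leq\Big(\frac{2Q-1}{N-Q+1}\Big)^Q.
\]
\end{lemma}

\begin{proof}
Let $F$ be the subgraph of $H(N,2Q)$ induced by the strings of weight $2Q-1$, which we view as sets.
Two such sets are adjacent when they have $Q-1$ common elements.
Let $A(x,y)=\binom{|x\cap y|}{Q-1}$ modulo~$p$.
By Lucas's theorem this is nonzero exactly when $|x\cap y|\equiv-1\pmod Q$, that is, when $x\simeq y$.
We have $A=WW^{\mathsf T}$, where $W$ records which $(Q-1)$-sets lie in which $(2Q-1)$-sets.
This gives the first inequality.
The quotient of the binomial coefficients equals $\prod_{i=0}^{Q-1}\frac{2Q-1-i}{N-Q+1-i}$, and the first factor of this product is the largest.
\end{proof}

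We use these blocks in two ways: one at a time, and in pairs of different sizes.

\begin{proposition}\label{prop:one}
Let $Q>1$ be a power of a prime $p$ and suppose that $Q$ divides $s$. Then
\[
\delta_p(4s,2s)\leq\frac14\Big(\frac{16}{27}\Big)^{Q-1}.
\]
\end{proposition}

\begin{proof}
For positive integers $t$ put $g(t)=\binom{4t}{2t-1}/\binom{4t}{t-1}$.
By Proposition~\ref{prop:rules}(ii) and Lemma~\ref{lem:fw}, we have $\delta_p(4s,2s)\leq1/g(Q)$.
Moreover, $g(1)=4$ and
\[
\frac{g(t+1)}{g(t)}=\frac{3(3t+2)(3t+4)}{4(2t+1)(2t+3)}\geq\frac{27}{16}.
\]
\end{proof}

\begin{proposition}\label{prop:two}
Let $Q$ and $R$ be powers of a prime $p$ with $1<Q\leq R\leq s$, and suppose that $Q$ divides~$s$. Then, with $c=\lfloor s/R\rfloor$,
\[
\delta_p(4s,2s)\leq\Big(\frac89\Big)^R+\Big(\frac8{12+3c}\Big)^Q.
\]
\end{proposition}

\begin{proof}
Write $s=cR+uQ$, where $u$ is an integer with $0\leq uQ<R$.
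Put $N_1=\lfloor13R/4\rfloor$ and $N_2=\lfloor(4+3c/4)Q\rfloor$.
Then $N_1-R+1>9R/4$ and $N_2-Q+1>(3+3c/4)Q$, so Lemma~\ref{lem:fw} gives
\[
\delta_p(N_1,2R)\leq\Big(\frac89\Big)^R
\qquad\text{and}\qquad
\delta_p(N_2,2Q)\leq\Big(\frac8{12+3c}\Big)^Q.
\]
Scale the first block by $c$ and the second by $u$, omitting the second if $u=0$.
The distances add up to $2s$, and the lengths add up to
\[
cN_1+uN_2\leq\tfrac{13}4cR+4uQ+\tfrac34c\,uQ\leq4cR+4uQ=4s.
\]
The claim follows from parts (ii) and (iii) of Proposition~\ref{prop:rules}.
\end{proof}

In the next two proofs we write $n=4s$ and let $Q$ be the largest prime power dividing $s$.
Hanson~\cite{Hanson} showed that $\lcm(1,\dots,Q)<3^Q$, so we have $s<3^Q$.

\begin{proof}[ of Lemma~\ref{lem:large}]
The first bound follows from Propositions~\ref{prop:rules}(i) and~\ref{prop:one}.
The second is trivial if $Q^3>s$.
Otherwise, apply Proposition~\ref{prop:two} with $R=Q^3$.
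As $Q\geq11$, we have $(8/9)^Q\leq1/3$, so the first term is at most $3^{-Q^2}\leq s^{-Q}$.
As $12+3c>3s/R$, the second term is at most $(3Q^3/s)^Q$.
Their sum is at most $2(12Q^3/n)^Q$.
\end{proof}

\begin{proof}[ of Lemma~\ref{lem:all}]
Call $s$ {\em good} if $4s\,\delta_p(4s,2s)<1$ for some prime $p$.
By Proposition~\ref{prop:rules}(i), it suffices to show that every $s\geq3$ other than $15$ is good.
By Proposition~\ref{prop:rules}(iv), twice a good number is good.
So we need only consider $s=4$, $s=30$ and the odd numbers $s\geq3$ other than~$15$.

Suppose first that $s$ is odd and $Q\geq11$.
Then $Q^2<(27/16)^{Q-1}$, so Proposition~\ref{prop:one} shows that $s$ is good if $s<Q^2$.
If $s\geq Q^2$, apply Proposition~\ref{prop:two} with $R=Q^2$. Since $s<(c+1)Q^2$, we get
\[
4s\,\delta_p(4s,2s)\leq4s\Big(\frac89\Big)^{Q^2}+4(c+1)Q^2\Big(\frac8{12+3c}\Big)^Q.
\]
The first term is less than $0.02$.
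For $Q=11$ this follows from $s\leq5\cdot7\cdot9\cdot11$, and for $Q\geq13$ the term is at most $4\big(3(8/9)^{13}\big)^{13}$.
The second term is decreasing in both $c\geq1$ and $Q\geq11$, so it is at most $968\,(8/15)^{11}<0.97$.
Hence $s$ is good.

An odd $s$ with $Q<11$ divides $315$.
Proposition~\ref{prop:one} shows that $4$, $5$, $7$, $9$, $21$, $45$ and $63$ are good, which leaves $3$, $30$, $35$, $105$ and $315$.

For $s=3$ and $s=35$ we use the matrix of~\cite{BBG}.
Let $p$ be an odd prime and let $F$ be the subgraph of $H(4p-1,2p)$ induced by the strings of even weight.
The matrix $1-d(x,y)^{p-1}$ over $\F_p$ fits $F$.
Each of its rows is a polynomial of degree at most $p-1$ in the bits of $y$, so its rank is at most $\sum_{i<p}\binom{4p-1}i$.
It follows that
\[
\delta_3(12,6)\leq\frac{67}{2^{10}}<\frac1{15}
\qquad\text{and}\qquad
\delta_7(140,70)\leq\delta_7(27,14)\leq\frac{397594}{2^{26}}<\frac1{168}.
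\]
For the remaining values, Proposition~\ref{prop:rules} and Lemma~\ref{lem:fw} give
\begin{align*}
\delta_5(120,60)&\leq\delta_5(88,50)+\delta_5(32,10)\leq(49/64)^{25}+(9/28)^5<1/200,\\
\delta_7(420,210)&\leq\delta_7(180,98)+\delta_7(60,14)\leq(97/132)^{49}+(13/54)^7<10^{-4},
\end{align*}
where the block of length $180$ is scaled by two.
Thus $30$ and $105$ are good.
So is $315$, because $\delta_7(1260,630)\leq\delta_7(420,210)$.
\end{proof}

\begin{proof}[ of Proposition~\ref{prop:barrier}]
Let $n=4s$, and let $e$ be the largest power of the characteristic of the field that divides $s$, with $e=1$ in characteristic zero.
Then $1\leq e\leq Q$, and by Lucas's theorem $\binom se$ is nonzero in the field.
Let $\pi(x)\in\{0,1\}$ be the parity of the weight of $x$, and define integer matrices on $\bset{n}$ by
\[
t(x,y)=\frac{d(x,y)+\pi(x)-\pi(y)}2,
\qquad
B(x,y)=\binom se-\binom{t(x,y)}e.
\]
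The matrix $B$ equals $\binom se$ on the diagonal and vanishes on the edges of $\Omega_n$.
On each parity class, a row of $B$ is a polynomial of degree at most $e$ in the bits of $y$.
So $B$ has rank at most $2(n+1)^Q$ over the rationals, and hence over every field.

Let $\phi$ map $F$ to $\Omega_n$ and let $A$ fit $F$.
The matrix with entries $A(v,w)B(\phi(v),\phi(w))$ is diagonal and invertible.
Rank is submultiplicative under entrywise products, so $|V(F)|\leq2(n+1)^Q\rank(A)$.
\end{proof}

\section{Upper bounds for codes of a given block length}

In this section we prove Theorem~\ref{thm:powers}.
The idea is to cover the distance $n/2$ in two steps of about $n/4$ with disjoint supports.
Once one step is fixed, the other flips about a third of the available coordinates.
For an even distance of that size the negative eigenvalues are exponentially small, although those of $\Omega_n$ are not.

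Splitting a forbidden distance into parts is also the starting point of Keevash and Long~\cite{KL}.
The eigenvalue estimate below is of a standard kind (compare~\cite{BZ}), and our final recursion is modelled on the proof of the sunflower lemma of Erd\H{o}s and Rado~\cite{ER}.

\begin{lemma}\label{lem:eigen}
Let $m$ be sufficiently large and let $a$ be an even integer with $0.33m\leq a\leq0.34m$.
Then $\lambda_j(m,a)\geq-2^{-m/36}$ for every $j$.
\end{lemma}

\begin{proof}
We have $\lambda_1\geq\lambda_0/5$.
If $1\leq j\leq m/50$ and $\lambda_j\geq\lambda_{j-1}/5>0$, then~\eqref{eq:rec} gives
\[
(m-j)\lambda_{j+1}\geq(0.32m-5j)\lambda_j\geq0.22m\,\lambda_j,
\]
and so $\lambda_{j+1}\geq\lambda_j/5$.
Hence $\lambda_j>0$ for $j\leq m/50$, and by symmetry also for $j\geq49m/50$.

For the other values of $j$ we use~\eqref{eq:parseval} and the estimate $\binom mj\geq2^{mh(j/m)}/(m+1)$, where $h$ is the binary entropy function.
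As $h(0.33)+h(0.02)>1.056$, we obtain $|\lambda_j|\leq(m+1)2^{-0.028m}$.
This is at most $2^{-m/36}$ for large $m$.
\end{proof}

Let $n$ be a large multiple of four.
Choose even integers $a$ and $b$ with $a+b=n/2$ and $|a-b|\leq2$, and put $\eps=2^{-n/50-1}$.
Both $n-a$ and $n-b$ are at least $3n/4-1$, so Lemma~\ref{lem:eigen} gives
\begin{equation}\label{eq:eps}
\lambda_j(n-b,a)\geq-\eps
\qquad\text{and}\qquad
\lambda_j(n-a,b)\geq-\eps
\qquad\text{for all }j.
\end{equation}

For sets $S,T\subseteq[k]$ we define random words $x,u,v\in(\bset{n})^k$ by the following experiment.
All random choices in it are independent.
\begin{enumerate}
\item Choose $x$ uniformly.
\item For each $j\in[k]$, choose uniformly a pair of $n$-bit strings $u'_j,v'_j$ with disjoint supports and with weights $a$ and $b$, respectively.
\item Mark each of these $2k$ strings as {\em erased} with probability $\eps$.
\item Put $u_j=0$ if $j\in S$ or $u'_j$ is erased, and $u_j=u'_j$ otherwise.
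Put $v_j=0$ if $j\in T$ or $v'_j$ is erased, and $v_j=v'_j$ otherwise.
\end{enumerate}
Fix a nonempty set $C\subseteq(\bset{n})^k$ of density $\mu=|C|/2^{nk}$, and let
\[
Z(S,T)=\Pr\big[\,x,\ x+u,\ x+v\text{ and }x+u+v\text{ all lie in }C\,\big].
\]
Note that $Z([k],[k])=\mu$.

\begin{lemma}\label{lem:monotone}
The function $Z(S,T)$ is nondecreasing in both $S$ and $T$, and $Z(\emptyset,\emptyset)\geq\mu^4$.
\end{lemma}

\begin{proof}
Condition on the strings $v'_j$ and on which of them are erased.
This determines $v$.
The blocks of $u$ remain independent, and $u'_j$ is a uniform string of weight $a$ on the $n-b$ coordinates outside the support of $v'_j$.
For $j\notin S$ and $\xi_j\in\bset{n}$, the conditional expectation of $(-1)^{\xi_j\cdot u_j}$ is therefore
\[
\varphi_j(\xi_j)=\eps+(1-\eps)\lambda_i(n-b,a),
\]
where $i$ is the number of ones of $\xi_j$ on those coordinates.
By~\eqref{eq:eps}, this number lies in $[0,1]$.

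Let $g$ be the indicator function of $C\cap(C+v)$, with Fourier coefficients $\widehat g(\xi)=\E_x\,g(x)(-1)^{\xi\cdot x}$.
The conditional probability that all four words lie in $C$ is
\[
\E_{x,u}\,g(x)g(x+u)=\sum_{\xi\in(\bset{n})^k}\widehat g(\xi)^2\prod_{j\notin S}\varphi_j(\xi_j).
\]
Every term is nonnegative and nondecreasing in $S$.
Averaging over the conditioning shows that $Z(S,T)$ is nondecreasing in $S$.
Keeping only the term $\xi=0$ and using the Cauchy--Schwarz inequality, we also get
\[
Z(\emptyset,T)\geq\E\big[\widehat g(0)^2\big]\geq\big(\E\,\widehat g(0)\big)^2=Z([k],T)^2.
\]

The same argument with the roles of $u$ and $v$ exchanged shows that $Z(S,T)$ is nondecreasing in $T$ and that $Z(S,\emptyset)\geq Z(S,[k])^2$.
Hence $Z(\emptyset,\emptyset)\geq Z([k],\emptyset)^2\geq Z([k],[k])^4=\mu^4$.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:powers}]
Let $C$ be a nonempty independent set in $\Omega_n^{\boxtimes k}$.
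Let $T$ be a proper subset of $[k]$ and run the experiment with $S=T$.
Suppose that no string $u'_j$ or $v'_j$ with $j\notin T$ is erased.
Then $x$ and $x+u+v$ agree on the blocks in $T$ and have distance $a+b=n/2$ on every other block.
These two words are adjacent in $\Omega_n^{\boxtimes k}$, so they do not both lie in~$C$.

It follows that the four words can all lie in $C$ only if one of these strings is erased.
Conditioning on the erasure of $u'_j$ has the same effect as adding $j$ to $S$, and conditioning on the erasure of $v'_j$ has the same effect as adding $j$ to $T$.
The union bound and Lemma~\ref{lem:monotone} now give
\[
Z(T,T)\leq\eps\sum_{j\notin T}\Big(Z\big(T\cup\{j\},T\big)+Z\big(T,T\cup\{j\}\big)\Big)
\leq2\eps\sum_{j\notin T}Z\big(T\cup\{j\},T\cup\{j\}\big).
\]
Starting from $T=\emptyset$ and applying this inequality $k$ times, we obtain
\[
\mu^4\leq Z(\emptyset,\emptyset)\leq k!\,(2\eps)^k\,Z([k],[k])=k!\,2^{-nk/50}\mu.
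\]
Thus $\mu\leq(k!)^{1/3}2^{-nk/150}$, which is the first claim.
The second follows from $k!\leq k^k$.
\end{proof}

\end{document}
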